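# ON A SHORT DERIVATION OF THE SECOND-ORDER NECESSARY CONDITIONS OF MESSERLI AND POLAK

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Messerli and Polak [1] derived a wide range of second-order necessary conditions from two theorems about the following problem.

**(1) Basic Problem:** Given continuously differentiable functions $f:E^n\to E^1$, $r:E^n\to E^m$ and a set $\Omega\subset E^n$, minimize $f(x)$ subject to $x\in\Omega$ and $r(x)=0$.

Let $\hat x$ be an optimal solution. No constraint qualification is imposed. It is assumed that the relevant second derivatives exist at $\hat x$, and that $\Omega$ has a conical approximation there, that is, a convex cone of variations which can be realized by continuous maps into $\Omega$, up to an error of higher order. The main theorem of [1], numbered (26) there, is a multiplier rule along a critical direction. Its companion, numbered (27), applies when the gradient of the cost, of one constraint, or of both, vanishes.

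We give short proofs of both theorems under their original hypotheses. Number the coordinates of $E^{m+1}$ from $0$ to $m$, and put

$$
\begin{aligned}
F(x)&=\big(f(x)-f(\hat x),\,r^1(x),\dots,r^m(x)\big),\\
R&=\{y\in E^{m+1}\mid y^0\le0,\ y^1=\dots=y^m=0\},\\
S&=\{\psi\in E^{m+1}\mid \|\psi\|=1,\ \psi^0\le0\}.
\end{aligned}\tag{2}
$$

The hemisphere $S$ is the set of candidate multipliers. Optimality of $\hat x$ means that $F(\Omega)$ contains no nonzero point of the ray $R$.

The idea is to apply Brouwer's theorem on $S$. This shows at once that no continuous choice of points $x(\psi)\in\Omega$ can satisfy $\langle\psi,F(x(\psi))\rangle>0$ for all $\psi\in S$. But if the multiplier rule fails, every candidate $\psi$ is refuted by some variation, and averaging these variations leads to just such a choice.

Section II compares this argument with earlier ones. The theorems are stated in Section III and proved in Section IV.

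## II. A BRIEF SURVEY OF EARLIER PROOFS

The proofs known to us for multiplier rules with merely continuous variations have three stages.

- (a) The multiplier is sought as the normal to a hyperplane separating two convex sets.
- (b) If there is no such hyperplane, a right inverse of the linearized constraints is constructed.
- (c) With this inverse, the equation $r(x)=0$ is rewritten as a fixed point problem and solved by Brouwer's theorem.

In [1], stage (b) consists of finding a simplex around the origin in the range of the constraints and inverting the matrix of its edges. The cases in which the cost is stationary or decreasing along the critical direction are set up separately.

Later first-order treatments keep this plan. Halkin [3] packages (b) and (c) as an implicit function theorem, and Motta and Rampazzo [4] package them as a directional open mapping theorem. The most economical version we know is that of Michel, as presented by Yilmaz [5]. It treats an open set $\Omega$, and carries out (b) with preimages of the vectors $\pm e_i$. For extensions of the theory to higher orders, see [6, 7].

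The zero gradient theorem needs more work in [1]. A separate lemma, numbered (48), produces a point at which a linear-quadratic map has a Jacobian of full rank. The map is then inverted by the implicit function theorem, and a second fixed point problem is constructed. Regular points of quadratic maps are also the usual tool in second-order open mapping theorems [8, Chapter 20].

The proofs below use no separation theorem, right inverse, Jacobian rank argument or implicit function theorem, and they do not split into cases. Both rest on lemma (10), whose proof takes a few lines.

For smooth nonlinear programs there are elementary penalty proofs of the multiplier rule [9, 10]. These avoid topology, whereas the theorem considered here contains Brouwer's theorem, as remark (9) shows.

Several of our devices are borrowed. Lemma (10) is a variant of the Gale–Nikaido–Debreu lemma of equilibrium theory (see [11]), with multipliers in the role of prices. Reading a normalized constraint violation as a multiplier is the idea of McShane's penalty proof [9]. Selection by a partition of unity is Browder's device [12], and our weights resemble those of Nash [13]. The preimages used in the proof of theorem (8) are chosen as in [5]. Our contribution is to combine these devices so that stages (a) and (b) are no longer needed. We have not seen this done elsewhere.

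## III. THE SECOND-ORDER CONDITIONS

Cones are taken to be nonempty, and $\operatorname{co}$ denotes the convex hull. The symbol $o(z)$ denotes a function with $o(0)=0$ and $\|o(z)\|/\|z\|\to0$ as $z\to0$. We write $A$ for the Jacobian matrix of $F$ at $\hat x$, and $F''(v,v)$ for the vector with components $\langle v,\frac{\partial^2F^i}{\partial x^2}(\hat x)\,v\rangle$.

**(3) Definition [2].** A convex cone $C$ is a *conical approximation* to $\Omega$ at $\hat x$ if, whenever $v_1,\dots,v_k\in C$ are linearly independent, there are an $\epsilon>0$ and a continuous map $\zeta:\operatorname{co}\{0,v_1,\dots,v_k\}\to\Omega-\hat x$ with $\zeta(v)=\epsilon v+o(\epsilon v)$.

**(4) Definition [1].** Let $d,w\in E^n$ and let $C$ be a convex cone. The pair $\{C,w\}$ is a *$d$-directed conical approximation* to $\Omega$ at $\hat x$ if, whenever $v_1,\dots,v_k\in C$ and any $k-1$ of them are linearly independent, there are an $\epsilon_0>0$ and a continuous map $\zeta:[0,\epsilon_0]\times\operatorname{co}\{v_1,\dots,v_k\}\to\Omega-\hat x$ with

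$$\zeta(\epsilon,v)=\epsilon d+\tfrac{\epsilon^2}{2}(w+v)+o\big(\epsilon^2(w+v)\big).\tag{5}$$

**(6) Definition [1].** A vector $d$ is a *critical direction* if $Ad\in R$, that is, if $\langle\nabla f(\hat x),d\rangle\le0$ and $\langle\nabla r^i(\hat x),d\rangle=0$ for $i=1,\dots,m$.

**(7) Theorem [1, (26)]:** Let $\hat x$ be an optimal solution to (1) at which $f$ and $r$ are twice differentiable. Let $d$ be a critical direction, and let $\{C,w\}$ be a $d$-directed conical approximation to $\Omega$ at $\hat x$. Then there is a nonzero $\psi\in E^{m+1}$, with $\psi^0\le0$, such that

- (i) $\langle\psi,Av\rangle\le0$ for all $v\in\overline C$;
- (ii) $\langle\psi,F''(d,d)+Aw\rangle\le0$;
- (iii) $\psi^0=0$ if $\langle\nabla f(\hat x),d\rangle<0$.

**(8) Theorem [1, (27)]:** Let $\hat x$ be an optimal solution to (1), and let $D$ be the relative interior of a conical approximation $C$ to $\Omega$ at $\hat x$. Let $Q$ be one of the index sets $\{0\}$, $\{1\}$, $\{0,1\}$. For $i\in Q$, suppose that $F^i$ is twice differentiable at $\hat x$ and that $\nabla F^i(\hat x)=0$. Define $H:E^n\to E^{m+1}$ by

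$$H^i(v)=\Big\langle v,\frac{\partial^2F^i}{\partial x^2}(\hat x)\,v\Big\rangle\quad(i\in Q),\qquad H^i(v)=\langle\nabla F^i(\hat x),v\rangle\quad(i\notin Q).$$

Then no point of $R$ is an interior point of $H(D)$.

When $C$ has an interior, the three choices of $Q$ give the three parts of theorem (27) of [1]. The extension to relative interiors is stated there in a remark.

**(9) Remark:** Brouwer's theorem, which we use as [1] does, can be recovered from theorem (7). Suppose that $\rho$ were a retraction of the unit ball of $E^m$ onto its boundary, extended by the identity outside the ball. For $x=(s,y)\in E^1\times E^m$, take

$$f(x)=s,\qquad r(x)=y,\qquad \Omega=\{0\}\cup\{x\mid y\ne0\},\qquad C=\{0\}\cup\{x\mid s<0\}.$$

The origin is the only feasible point, so it is optimal. Put $\Phi(0)=0$, and $\Phi(s,y)=(s,\,s^2\rho(y/s^2))$ for $s<0$. Then $\Phi:C\to\Omega$ is continuous and $\|\Phi(x)-x\|\le2s^2$. Hence $\zeta(\epsilon,v)=\Phi(\epsilon^2v/2)$ satisfies (5) with $d=w=0$. But (7)(i) and $\psi^0\le0$ now force $\psi=0$. So no retraction exists, and this statement is equivalent to Brouwer's theorem.

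## IV. DERIVATION OF THE TWO THEOREMS

Besides compactness and Taylor's formula, we use two standard facts.

- *Brouwer's theorem.* A continuous map of the closed unit ball of $E^m$ into itself has a fixed point.
- *Relative interiors* [14, §6]. The relative interior $D$ of a convex cone $C$ is a convex cone, is open in the linear span $L$ of $C$, and is dense in $\overline C$.

We write $p=\dim L$.

**(10) Lemma:** Let $g:S\to E^{m+1}$ be continuous, and suppose that no value of $g$ is a nonzero point of $R$. Then there is a $\psi\in S$ such that

$$\psi^ig^i(\psi)\le0\quad\text{for } i=0,\dots,m.$$

In particular, $\langle\psi,g(\psi)\rangle\le0$.

**Proof:** A zero of $g$ will serve as $\psi$, so suppose that there is none. Then $q=(\max\{g^0,0\},g^1,\dots,g^m)$ never vanishes, and $-q/\|q\|$ maps $S$ continuously into itself. Deleting the coordinate $\psi^0$ is a homeomorphism of $S$ onto the unit ball of $E^m$, so this map has a fixed point $\psi$. At that point, $\psi^ig^i=-(q^i)^2/\|q\|\le0$. ∎

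Because $\hat x$ is optimal, the lemma applies to $g(\psi)=F(x(\psi))$ for every continuous map $x:S\to\Omega$.

### Proof of Theorem (7)

Put $H_t(v)=tAd+F''(d,d)+A(w+v)$. It suffices to find a $\psi\in S$ with

$$\langle\psi,H_t(v)\rangle\le0\quad\text{for all } t\ge0 \text{ and } v\in D.\tag{11}$$

Indeed, (11) extends by continuity to $v\in\overline C$. Replacing $v$ by $sv$ and letting $s\to\infty$ gives (i), taking $t=0$ and $v=0$ gives (ii), and letting $t\to\infty$ gives (iii).

Suppose that no $\psi\in S$ satisfies (11).

*Step 1. All candidates can be refuted continuously.* The relatively open sets $\{\psi\in S\mid\langle\psi,H_t(v)\rangle>0\}$, with $t\ge0$ and $v\in D$, cover $S$. They increase with $t$, since $Ad\in R$ gives $\langle\psi,Ad\rangle\ge0$ on $S$. By compactness, a single $t$ and finitely many $u_1,\dots,u_N\in D$ are enough for a cover. Put

$$a_j(\psi)=\max\{0,\langle\psi,H_t(u_j)\rangle\},\qquad u(\psi)=\frac{\sum_j a_j(\psi)\,u_j}{\sum_j a_j(\psi)}.$$

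The denominator is positive, so $u:S\to D$ is continuous. Since $H_t$ is affine,

$$\langle\psi,H_t(u(\psi))\rangle=\frac{\sum_j a_j(\psi)^2}{\sum_j a_j(\psi)}>0\quad\text{for all }\psi\in S.\tag{12}$$

*Step 2. This can be done inside one simplex.* By (12) and lemma (10), the map $H_t\circ u$ takes a value in $R$. Thus $H_t(\bar v)\in R$ for some $\bar v\in D$, and so $\langle\psi,H_t(\bar v)\rangle\ge0$ for all $\psi\in S$. For any $\theta\in(0,1]$, the map $v(\psi)=(1-\theta)\bar v+\theta u(\psi)$ therefore satisfies

$$\min_{\psi\in S}\ \langle\psi,H_t(v(\psi))\rangle>0.\tag{13}$$

Choose $p+1$ points of $D$ whose convex hull $P$ is a neighborhood of $\bar v$ in $L$. After a small perturbation in $L$, any $p$ of them are linearly independent, since we need only avoid the zeros of finitely many determinants. (If $p=0$, take $P=\{0\}$.) Definition (4) then supplies a map $\zeta$ on $[0,\epsilon_0]\times P$. Fix $\theta$ so small that $v(S)\subset P$.

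*Step 3. Passage to $\Omega$.* The map $x_\epsilon(\psi)=\hat x+\zeta(\epsilon,v(\psi))$ sends $S$ continuously into $\Omega$. By (5) and Taylor's formula,

$$\frac{2}{\epsilon^2}F(x_\epsilon(\psi))-H_{2/\epsilon}(v(\psi))\to0\quad\text{as }\epsilon\to0,\text{ uniformly on } S.$$

Once $2/\epsilon\ge t$, replacing $t$ by $2/\epsilon$ does not decrease the left side of (13). Hence, for small $\epsilon$, we have $\langle\psi,F(x_\epsilon(\psi))\rangle>0$ for every $\psi\in S$. This contradicts lemma (10). ∎

### Proof of Theorem (8)

Suppose that $y\in R$ is an interior point of $H(D)$. Moving $y$ slightly along $R$, we may assume that $y^0<0$. Choose $\bar v\in D$ with $H(\bar v)=y$, and note that $\bar v\neq0$.

*Step 1. A neighborhood of $\bar v$ on which $\zeta$ is defined.* Complete $\bar v$ to a basis $\bar v,z_2,\dots,z_p$ of $L$, with the $z_j$ so short that

$$v_1=2(\bar v-z_2-\dots-z_p),\qquad v_j=2(\bar v+z_j)\quad(j=2,\dots,p)$$

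lie in $D$. These vectors form a basis of $L$ in which every coordinate of $\bar v$ is $1/(2p)$. So $P=\operatorname{co}\{0,v_1,\dots,v_p\}$ is a neighborhood of $\bar v$ in $L$. Definition (3) supplies $\epsilon$ and $\zeta$ on $P$. Let $U\subset P$ be a ball of $L$, centered at $\bar v$, on which $H^0<0$.

*Step 2. Each constraint takes both signs near $\bar v$.* Fix $i\in\{1,\dots,m\}$ and $\sigma=\pm1$, and let $e_i$ be the $i$-th coordinate vector. Choose $z\in D$ with $H(z)=y+\sigma\gamma e_i$ for some $\gamma>0$. The function

$$s\mapsto\sigma H^i\big(\bar v+s(z-\bar v)\big)$$

is a polynomial of degree at most two, zero at $s=0$ and positive at $s=1$. A local maximum of such a polynomial is global, so $s=0$ is not a local maximum. Hence there are arbitrarily short vectors $h_{i,\sigma}=s(z-\bar v)\in L$, with $s$ possibly negative, such that

$$\sigma H^i(\bar v+h_{i,\sigma})>0,\qquad H^j(h_{i,\sigma})=0\quad(j\ge2,\ j\ne i).\tag{14}$$

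The equalities hold because $H^j$ is linear for $j\ge2$. Define

$$v(\psi)=\bar v+\sum_{i=1}^m|\psi^i|\,h_{i,\operatorname{sgn}\psi^i},$$

omitting the terms with $\psi^i=0$. This map is continuous, and we take the $h_{i,\sigma}$ so short that $v(S)\subset U$.

*Step 3. Passage to $\Omega$.* For $0<t\le1$, the map $x_t(\psi)=\hat x+\zeta(tv(\psi))$ sends $S$ continuously into $\Omega$. Lemma (10) gives a $\psi_t\in S$ with $\psi_t^iF^i(x_t(\psi_t))\le0$ for all $i$.

Put $c_i(t)=(\epsilon t)^2/2$ for $i\in Q$, and $c_i(t)=\epsilon t$ otherwise. Since $\nabla F^i(\hat x)=0$ for $i\in Q$, Taylor's formula shows that $F^i(x_t(\psi))/c_i(t)\to H^i(v(\psi))$ as $t\to0$, uniformly on $S$, for every $i$. A limit point $\psi\in S$ of the $\psi_t$ therefore satisfies

$$\psi^iH^i(v(\psi))\le0\quad\text{for } i=0,\dots,m.\tag{15}$$

Since $H^0(v(\psi))<0$ and $\psi^0\le0$, (15) gives $\psi^0=0$.

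If $\psi^j\ne0$ for some $j\ge2$, put $\sigma=\operatorname{sgn}\psi^j$. Then (14) and the linearity of $H^j$ give

$$\psi^jH^j(v(\psi))=(\psi^j)^2\,\sigma H^j(\bar v+h_{j,\sigma})>0,$$

contrary to (15). So $\psi^j=0$ for all $j\ge2$.

As $\|\psi\|=1$, it follows that $m\ge1$ and $\psi=\sigma e_1$ with $\sigma=\pm1$. But then $v(\psi)=\bar v+h_{1,\sigma}$, and (14) contradicts (15) for $i=1$. ∎

## Conclusion

Both theorems of [1] follow from one sign lemma on the hemisphere of multipliers. For the multiplier rule, averaging finitely many variations replaces the separation argument and the inversion of the linearized constraints. For the zero gradient theorem, the fact that a local maximum of a quadratic polynomial is global replaces the rank lemma and the implicit function theorem. Brouwer's theorem is the only nonelementary result used, and by remark (9) it is already contained in the statement being proved.
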